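# Curved Edge Couplings Make Exact Segmentation Quasi-Polynomially Hard under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cooperative cut model for image segmentation, edges are grouped into $k$ types, and the cut weight of each type is passed through a concave function $F$. For fixed $k$ and piecewise linear $F$, exact MAP inference takes a constant number of graph cuts. We show that this tractability is lost as soon as $F$ is smooth and strictly curved near one point where its derivatives are efficiently computable. The square root is an example.

On a 4-neighbour grid with $n$ pixels, one edge type then rules out polynomial time unless FPT = W[1]. Under the Exponential Time Hypothesis (ETH), $k$ types require time $n^{\Omega(k\log n)}$. This exponent is optimal up to a constant factor for border-seeded instances without unary terms, given exact comparison of energies. On the 8-neighbour grid, one type is NP-hard.

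The same construction shows, under ETH, that the $n^{O(\log n)}$ algorithms for mean-risk paths, on-time arrival and minimum-product paths are optimal up to the constant in the exponent.

## 1. Introduction

Pairwise random fields charge a segmentation for the length of its boundary, and so they tend to remove thin structures. Jegelka and Bilmes [12] counter this by coupling edges: similar edges form a type, and each type is charged a concave function $F$ of its total cut weight. With many types the resulting problem is hard, even to approximate [13, 22].

Kohli, Osokin and Jegelka [15] observed that images need only a few types. They write $F$ as a lower envelope of lines and let hidden variables select one line per type. If $F$ has $p$ linear pieces and there are $k$ types, then $p^k$ graph cuts give the exact MAP labeling. For other concave functions they give a fully polynomial approximation scheme when $k$ is fixed.

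This leaves open whether exact inference is tractable because there are few types, or only because $F$ has few pieces. Hardness proofs that use many types do not decide the question. Nor can a proof with a large gap, because of the approximation scheme.

The simplest case contains a long-studied problem. Take one type, a square root and a linear term, and let the boundary be a single curve. The task is then to find a path minimizing mean plus standard deviation. Nikolova, Kelner, Brand and Mitzenmacher [19] solved problems of this kind in time $n^{O(\log n)}$ in 2006. To our knowledge, neither a polynomial algorithm nor a hardness result has been found since.

We settle both questions under standard complexity assumptions. Our results hold for every *curved* $F$, as defined in Section 2.

(i) On the 4-neighbour grid, exact inference with one type is not polynomial unless FPT = W[1]. With $k$ types it needs time $n^{\Omega(k\log n)}$ under ETH (Theorem 3).

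(ii) The bound is tight for border-seeded instances without unary terms, given exact comparison of energies (Theorem 4). For arbitrary unary terms we prove only the lower bound.

(iii) On the 8-neighbour grid, which is the graph used in the experiments of [15], exact inference with one type is NP-hard (Theorem 5).

(iv) Under ETH, the mean-risk, on-time arrival and minimum-product path problems have complexity $n^{\Theta(\log n)}$, even on directed grids (Theorem 6).

## 2. Coupled Edges and Curved Couplings

Let $x_i\in\{0,1\}$ be the label of pixel $i$. Some pixels are *seeds*, whose labels are fixed; large unary terms would have the same effect. The pairs of neighbouring pixels are partitioned into types $\mathcal E_1,\dots,\mathcal E_k$, and the energy is

$$
E(\mathbf x)=\sum_i\phi_ix_i+\sum_{ij}\eta_{ij}|x_i-x_j|+\sum_{g=1}^kF\big(w_g(\mathbf x)\big),\qquad
w_g(\mathbf x)=\sum_{ij\in\mathcal E_g}\theta_{ij}|x_i-x_j|. \tag{1}
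$$

The coefficients are rationals written in binary, with $\eta,\theta\ge0$. The function $F:[0,\infty)\to[0,\infty)$ is fixed, continuous, nondecreasing and concave. The energy of [15] is the case $\eta=0$, and the experiments there add edges that are charged linearly. Exact inference means returning a minimizer of $E$. Logarithms are to base 2.

**Curved functions.** We call $F$ *curved* if there is a rational $z_0>0$ such that:

- $F$ is three times continuously differentiable near $z_0$;
- $F''(z_0)<0$;
- $F'(z_0)$ and $F''(z_0)$ can be computed to $t$ bits in time polynomial in $t$.

Examples are $\sqrt z$, $\log(1+z)$ and $1-e^{-z}$. We write $\alpha=F'(z_0)$ and $\beta=-F''(z_0)/2$. Then $\beta>0$, and $\alpha>0$ because $F'$ is nonnegative and strictly decreasing near $z_0$.

**Contour instances.** Surround a rectangle of pixels with a frame one pixel wide. Seed the top and right sides of the frame with 1, and the left and bottom sides with 0. Use 4-neighbour edges, with weight zero between frame pixels. If there are no other seeds and $\phi=0$, we call this a *contour instance*.

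The corners of the inner pixels form a lattice, and each lattice edge separates two neighbouring pixels. The *boundary* of a labeling is the set of lattice edges that separate different labels. It has odd degree exactly at the top left and bottom right nodes, so it contains a path between them. Conversely, every simple path between these two nodes is the boundary of a labeling.

**Assumptions.** The assumption FPT ≠ W[1] says that cliques of size $q$ in $N$-vertex graphs cannot be detected in time $f(q)N^{O(1)}$ for any computable $f$ [6]. ETH implies that, for some $c_0>0$, 3-colourability of $\nu$-vertex graphs cannot be decided in time $O(2^{c_0\nu})$ [10].

### 2.1. Lower Envelopes and Earlier Bounds

Exact algorithms for such objectives list the solutions that are optimal for some linearization. For paths with one parameter, this list has length $n^{O(\log n)}$ [9]. It can have length $n^{\Omega(\log n)}$ [3, 17], even in planar graphs [8]. For cuts in general graphs it can be exponential [4]. A long list does not exclude a polynomial algorithm that avoids writing it down.

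A quasi-polynomial lower bound under ETH is known for global label cuts [11], but there the number of types is unbounded.

We borrow three ideas.

- Pardalos and Vavasis [20] and Matsui [16] compare the square of a number written in a large base with a linear expression for that square. They use this to prove NP-hardness of concave minimization over general polytopes.
- Carstensen [3] and Mulmuley and Shah [17] repeat the more significant digits of a parameter at shifted positions along a path.
- Gajjar and Radhakrishnan [8] use convex displacement costs to make such a construction planar.

Our construction places quasi-polynomially many paths *exactly* on a parabola and keeps all other paths above it. A single path can also test every pair of its digits.

## 3. Parabolic Representations of Cliques

A *chain* has sites $1,\dots,L$ with integer values $y_j\in[-W,W]$. Step $j$ joins sites $j$ and $j+1$ and has a type in $\{1,\dots,k\}$. Each type $g$ has two functions

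$$
A_g(y)=\sum_{j\text{ of type }g}\big[f_j(y_j)+\bar f_j(y_{j+1})\big],\qquad
B_g(y)=\sum_{j\text{ of type }g}\big[h_j(y_j)+\bar h_j(y_{j+1})-c_jy_jy_{j+1}\big]. \tag{2}
$$

The one-variable functions are arbitrary tables of rationals, and $c_j\ge0$. The *defect* of $y$ is

$$\Delta(y)=\sum_g\big(B_g(y)-A_g(y)^2\big).$$

**Theorem 1.** *Let $G$ be a graph on $\{1,\dots,N\}$, and let $k,m\ge1$ with $q=km\ge2$. Put*

$$L=q(q-1)(2^{m+1}-1),\qquad W=3mN^3,\qquad \gamma=\frac1{2L^2}.$$

*In time polynomial in $LW$ one can construct a chain with these $L$ and $W$, using all $k$ types and numbers of $O(m\log (LW))$ bits, such that:*

*(a) every $y$ has $\Delta(y)=0$ or $\Delta(y)\ge\gamma$;*

*(b) some $y$ has $\Delta(y)=0$ if and only if $G$ has a clique of size $q$, and a clique can be read off from any such $y$.*

*Proof.* Each type will store $m$ vertices of the clique as the digits of one number.

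**Cubes.** The reflected Gray code is a Hamiltonian path of $\{0,1\}^m$ that starts at the origin. It consists of the code for $m-1$ with a 0 appended, followed by the reversed code for $m-1$ with a 1 appended. By induction it has the following property.

> (∗) Every subcube obtained by fixing coordinates $i+1,\dots,m$ is visited consecutively.

A *cube of type $g$* is a stretch of $2^m$ consecutive sites whose steps have type $g$. Its sites are identified with $\{0,1\}^m$ along the Gray code, read forwards or backwards. Write $y(\omega)$ for the value at $\omega\in\{0,1\}^m$, and $\mathbf 1_i$ for the $i$th unit vector. A step $e$ of the cube joins some $\omega$ with $\omega_i=0$ to $\omega+\mathbf 1_i$. Its *level* is $i$, and its *increment* is

$$d_e=y(\omega+\mathbf 1_i)-y(\omega).$$

**Layout and tests.** Encode vertex $v$ by $\psi(v)=v+2Nv^2\le3N^3$. Then

$$\psi(v)-\psi(u)=(v-u)\big(1+2N(v+u)\big).$$

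A nonzero difference determines the ordered pair $(u,v)$. Indeed, its residue modulo $2N$ gives $v-u$, and division then gives $v+u$.

Build one gadget for each ordered pair of distinct indices $p=(g,i)$ and $p'=(g',i')$ in $\{1,\dots,k\}\times\{1,\dots,m\}$. The gadget is a backward cube of type $g$ followed by a forward cube of type $g'$, and the two cubes share their origin. It has three tests, each on a single site:

1. In the first cube, $y(\mathbf 1_i)=0$.
2. In the first cube, $-y(0)=\psi(v)$ for some vertex $v$.
3. In the second cube, $y(\mathbf 1_{i'})=\psi(v)-\psi(u)$ for some adjacent vertices $u,v$.

Concatenate the gadgets. The steps between gadgets have type 1, carry no cost and belong to no cube. This gives $L$ sites.

**The functions.** Fix a type $g$. Let $S_i$ be the set of steps of level $i$ in all cubes of type $g$. Let $r_i$ be the mean of $d_e$ over $S_i$, and let $b_{ii}$ be the mean of $d_e^2$ over $S_i$.

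For $i<j$, a step $e\in S_j$ lies in exactly one square face of its cube with directions $i$ and $j$. Write $y_{00},y_{10},y_{01},y_{11}$ for the values on this face, where the first index is coordinate $i$. Define

$$
b_{ij}=b_{ji}=\frac1{|S_j|}\sum_{e\in S_j}\frac{y_{11}^2-y_{01}^2-y_{10}^2+y_{00}^2}{2}. \tag{3}
$$

Let $T_g$ count the failed tests in cubes of type $g$. With $K=10m^2W^2L^2$, set

$$
A_g=\sum_{i=1}^mK^{m-i}r_i,\qquad B_g=\sum_{i,j=1}^mK^{2m-i-j}b_{ij}+T_g .
$$

These functions have the form (2). The only products of different sites come from the terms $d_e^2$, so they join consecutive sites and have negative coefficients. Every other term depends on one site of a cube of type $g$, and can be assigned to an adjacent step of that cube.

All coefficients of type $g$ have a common denominator, namely $2^m$ times the number of cubes of that type. Their magnitudes are at most $(LW)^{O(m)}$. This gives the bound on their length.

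**Proof of (a).** We have

$$
B_g-A_g^2=T_g+\sum_{i,j}K^{2m-i-j}(b_{ij}-r_ir_j). \tag{4}
$$

Call level $i$ *steady* if all increments in $S_i$ are equal. We claim that

$$
\text{if levels }1,\dots,i\text{ are steady, then } b_{ij}=r_ir_j\text{ for every } j\ge i. \tag{5}
$$

Nothing is assumed here about the levels above $i$.

The case $j=i$ is clear. For $j>i$, consider a subcube that fixes the coordinates above $i$. By (∗), it is connected by steps of levels at most $i$. Hence $y$ is affine on it, with slopes $r_1,\dots,r_i$. On every face in (3) we therefore have $y_{10}=y_{00}+r_i$ and $y_{11}=y_{01}+r_i$. Both edges of the face in direction $j$ then have increment $d_e$, and

$$\frac{y_{11}^2-y_{01}^2-y_{10}^2+y_{00}^2}{2}=r_i(y_{01}-y_{00})=r_id_e .$$

Averaging over $S_j$ proves (5).

If all levels are steady, then (4) equals $T_g$, a nonnegative integer. Otherwise let $\ell$ be the first level that is not steady. The terms of the sum in (4) fall into three groups.

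- The terms with $\min(i,j)<\ell$ vanish by (5).
- The quantity $b_{\ell\ell}-r_\ell^2$ is the variance of at most $L$ integers that are not all equal. It is at least $1/L^2$.
- Every remaining term has $i+j\ge2\ell+1$ and $|b_{ij}-r_ir_j|\le5W^2$.

Hence

$$B_g-A_g^2\ \ge\ K^{2(m-\ell)}\Big(\frac1{L^2}-\frac{5m^2W^2}{K}\Big)\ \ge\ \gamma .$$

This proves (a). It also shows that $\Delta(y)=0$ exactly when all levels of all types are steady and all tests pass.

**Proof of (b).** Suppose $\Delta(y)=0$. For $p=(g,i)$, let $r_p$ be the common increment of level $i$ in type $g$. In the gadget for $(p,p')$, tests 1 and 2 give $r_p=-y(0)=\psi(v_p)$ for some vertex $v_p$. Every index occurs first in some gadget, so this defines $v_p$ for all $p$.

The site in test 3 has value $y(0)+r_{p'}=\psi(v_{p'})-\psi(v_p)$. Since nonzero differences determine their pairs, $v_p$ and $v_{p'}$ are distinct and adjacent. So the $v_p$ form a clique of size $q$.

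Conversely, let $(v_p)$ be a clique. In a gadget with first index $p$, give a cube of type $g$ the values

$$y(\omega)=-\psi(v_p)+\sum_i\omega_i\,\psi(v_{(g,i)}).$$

These values lie in $[-W,W]$, all levels are steady, and all tests pass. ∎

**Representation by staircases.** Direct the edges of a rectangular lattice to the right and downwards. A *staircase* is a directed path from the top left node to the bottom right node. The *layer* of an edge is the sum of the row and column of its tail. A staircase uses exactly one edge of each layer.

Suppose that every layer has a type and every edge has two weights $a_e,b_e$. Let $A_g(P)$ and $B_g(P)$ be their sums over the edges of $P$ in layers of type $g$. Define $\Delta(P)$ as before.

**Lemma 1.** *From the chain of Theorem 1 one can construct, in polynomial time, such a lattice with side lengths $\Theta(LW)$ and numbers of $O(m\log(LW))$ bits, in which every type occurs. Every staircase has $\Delta(P)\ge0$. Any staircase with $\Delta(P)<\gamma$ yields a clique of size $q$. If such a clique exists, then some staircase has $\Delta(P)=0$.*

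*Proof.* Let $H=2W+1$. For $0\le j\le L$, let *block $j$* be the $H\times H$ square of nodes whose top left corner is in row $2H\lfloor j/2\rfloor$ and column $2H\lceil j/2\rceil$. The lattice is the bounding rectangle of the blocks.

Block $j$ lies to the right of block $j-1$ if $j$ is odd, and below it if $j$ is even. Join the two blocks by $H$ straight *tracks*, one per row or column, numbered $0,\dots,H-1$. Call an edge *allowed* if it lies in a block or on a track.

A staircase of allowed edges enters block $j\ge1$ on some track $t_j$. Every sequence $(t_j)$ is possible. We put $y_j=(-1)^j(t_j-W)$.

Let $1\le j<L$ be odd. The staircase enters block $j$ from the left in row $t_j$ and leaves at the bottom in column $t_{j+1}$, with rows and columns counted within the block. It makes $t_{j+1}$ moves to the right there, each in a row at least $t_j$. Give the horizontal edges in row $t$ of the block the weight $b_e=c_jt$. The block then contributes at least $c_jt_jt_{j+1}$, with equality if the staircase moves right first. For even $j$, exchange rows and columns.

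Since

$$-y_jy_{j+1}=t_jt_{j+1}-W(t_j+t_{j+1})+W^2,$$

what remains of step $j$ in (2) consists of terms in $t_j$ alone and terms in $t_{j+1}$ alone.

Every track into block $j$ has an edge in each of the layers $2Hj-2$ and $2Hj-1$. Put the terms in $t_j$ on the track edges in layer $2Hj-1$. Put the terms in $t_{j+1}$ on the track edges in layer $2H(j+1)-2$. The edges inside block $j$ lie strictly between these two layers. Give all layers from $2Hj-1$ to $2H(j+1)-2$ the type of step $j$.

These ranges of layers are disjoint. Any other layer gets type 1, and all other weights of allowed edges are zero. An allowed staircase now has $A_g(P)=A_g(y)$ and $B_g(P)\ge B_g(y)$. For each $y$, some staircase attains equality for all $g$.

Finally, let $M_0$ be the sum of $|a_e|+|b_e|$ over the allowed edges. Give every other edge $a_e=0$ and $b_e=M_0^2+M_0+1$. A staircase that uses such an edge has $\Delta(P)\ge1$. The lemma now follows from Theorem 1. ∎

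## 4. Exact MAP Inference on Grids

Close to $z_0$, a curved function is nearly a parabola. The next lemma lets us use it as one. Constants in this section may depend on $F$ unless they are called absolute.

**Lemma 2.** *Let $M\ge1$ and $|A|,|B|\le M$, and let $\delta>0$ with $\delta M$ sufficiently small. Let $\tilde\alpha$ and $\tilde\kappa$ be within $\delta^2$ of $\alpha$ and $\beta/\alpha$. Then*

$$F(z_0+\delta A+\delta^2\tilde\kappa B)-\tilde\alpha\delta A=F(z_0)+\beta\delta^2(B-A^2)+O(\delta^3M^3).$$

*Proof.* Put $s=\delta A+\delta^2\tilde\kappa B=O(\delta M)$. Taylor's theorem gives

$$F(z_0+s)=F(z_0)+\alpha s-\beta s^2+O(\delta^3M^3).$$

Now substitute $\alpha s=\tilde\alpha\delta A+\beta\delta^2B+O(\delta^3M)$ and $s^2=\delta^2A^2+O(\delta^3M^2)$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every curved $F$ and some $c_F>0$. Given an $N$-vertex graph and $k,m\ge1$ with $km\ge2$, one can construct a 4-neighbour instance of (1) with $k$ types and $n$ pixels, where*

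$$2^m\le n\le(2^mkN)^C.$$

*The construction takes time polynomial in $n$, and its numbers have $O(m\log n)$ bits. If the graph has a clique of size $km$, then such a clique can be read off from every labeling with energy at most $\min E+c_Fn^{-Cm}$.*

*The instance can be chosen either to have $\eta=0$ or to be a contour instance.*

*Proof.* Take the lattice of Lemma 1 as the lattice of pixel corners, and add the seeded frame of Section 2. The bounds on $n$ follow from the values of $L$ and $W$.

Let $\Lambda$ be the number of layers, and let $\Lambda_g\ge1$ be the number of type $g$. Put $M=1+\sum_e(|a_e|+|b_e|)$. Let $\delta$ be the largest power of two with

$$\delta\le\frac{c_1\gamma}{k\Lambda M^3},$$

where $c_1>0$ is a sufficiently small constant. Compute rationals $\tilde\alpha,\tilde\kappa$ as in Lemma 2.

The pixel pair separated by a lattice edge $e$ gets the type $g$ of the layer of $e$, and the weight

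$$\theta_e=\frac{z_0}{\Lambda_g}+\delta a_e+\delta^2\tilde\kappa b_e>0 .$$

The linear part of the energy is chosen in one of two ways.

- *With $\eta=0$.* Use the unary terms $-\tilde\alpha\delta\sum_ea_e(x_{e^+}-x_{e^-})$. Here $e^+$ is the pixel above or to the right of $e$, and $e^-$ is the other pixel. Put $E_0=kF(z_0)$.
- *As a contour instance.* Use $\eta_e=1-\tilde\alpha\delta a_e>0$. Put $E_0=kF(z_0)+\Lambda$.

Let $\tau=\beta\delta^2\gamma$. Suppose first that the boundary of $\mathbf x$ is a staircase $P$. Then $x_{e^+}-x_{e^-}$ is the indicator of $e\in P$, and

$$w_g(\mathbf x)=z_0+\delta A_g(P)+\delta^2\tilde\kappa B_g(P).$$

Applying Lemma 2 to each type gives, in both versions,

$$
\big|E(\mathbf x)-E_0-\beta\delta^2\Delta(P)\big|=O(k\delta^3M^3)\le\tau/4. \tag{6}
$$

Now suppose that the boundary is not a staircase. It still contains a path between the two corners, so it meets every layer. It meets some layer at least twice, since otherwise it would equal that path and the path would be a staircase.

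Thus $w_g\ge z_0-O(\delta M)$ for all $g$, and $w_g\ge z_0+z_0/\Lambda-O(\delta M)$ for some $g$. The function $F$ is nondecreasing, and its derivative lies between $\alpha/2$ and $2\alpha$ near $z_0$. The linear part of the energy is at least $E_0-kF(z_0)-O(\delta M)$. Therefore

$$
E(\mathbf x)\ge E_0+\Omega(1/\Lambda)-O(k\delta M)\ge E_0+\tau. \tag{7}
$$

By (6) and (7), every labeling with $E\le E_0+\tau/2$ has a staircase boundary with $\Delta(P)\le3\gamma/4$, and so yields a clique. If a clique exists, then $\min E\le E_0+\tau/4$.

Finally, $M\le n^{O(m)}$ with an absolute constant in the exponent. This gives the bound on the bit length, and $\tau/4\ge c_Fn^{-Cm}$ for a suitable absolute $C$. ∎

**Theorem 3.** *Let $F$ be curved. The following statements hold on 4-neighbour grids, both for instances with $\eta=0$ and for contour instances.*

*(a) Unless FPT = W[1], exact inference with one type has no polynomial-time algorithm.*

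*(b) Under ETH there is $c>0$, independent of $F$ and $k$, such that for no fixed $k\ge1$ can exact inference with $k$ types be done in time $O(n^{ck\log n})$. This holds even when all numbers have $O(\log^2n)$ bits.*

*(c) Unless FPT = W[1], exact inference has no algorithm with running time $f(k)n^{O(1)}$ for computable $f$. This holds even when all numbers have $O(\log n)$ bits.*

*Proof.* To decide whether a clique exists, we solve the instance of Theorem 2 and check whether the answer yields one.

For (a), take $k=1$ and $m=q$. A polynomial algorithm would detect $q$-cliques in time $2^{O(q)}N^{O(1)}$. For (c), take $k=q$ and $m=1$.

For (b), take a graph on $\nu$ vertices that is to be 3-coloured, and put $m=\lceil\sqrt{\nu/k}\,\rceil$. Split its vertices into $km$ groups of size at most $m$. Form a new graph whose vertices are the proper 3-colourings of single groups. Join two of them if they belong to different groups and are compatible. The new graph has $N\le km3^m$ vertices. It has a clique of size $km$ exactly when the original graph is 3-colourable.

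For large $\nu$ we have $kN\le4^m$ and $km^2\le2\nu$. Hence $\log n\le3Cm$, and

$$n^{ck\log n}\le2^{18cC^2\nu}.$$

The construction itself takes time $2^{o(\nu)}$. So any $c<c_0/(18C^2)$ contradicts ETH. The bound on the bit length follows from $m\le\log n$. ∎

**Dependence on the accuracy.** The approximation scheme of [15] takes time polynomial in $1/\epsilon$. A power of $1/\epsilon$ is necessary.

**Corollary 1.** *Under ETH there is $c'>0$ such that, for every curved $F$ and fixed $k$, no algorithm finds $(1+\epsilon)$-approximate solutions of contour instances in time $(1/\epsilon)^{c'k}$ times a polynomial in the input length.*

*Proof.* Use the instances from part (b), with $\epsilon=n^{-(C+2)m}$. If a clique exists, then $\min E=O(n)$, so $\epsilon\min E\le c_Fn^{-Cm}$ for large $n$. Moreover, $(1/\epsilon)^{c'k}\le2^{6c'C(C+2)\nu}$. This contradicts ETH for small $c'$. ∎

**A matching algorithm.** For $k=1$, the next bound goes back to [9, 19]. Barth, Funke and Proissl [1] proved a quasi-polynomial bound for each fixed $k$. As we recall it, the count $n^{O(k\log n)}$ is due to Chillara, Gajjar and Raja [5]. We include a proof and claim no novelty for it.

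**Theorem 4.** *Let a graph on $n$ nodes have edge costs in $\mathbb Q_{\ge0}^{k+1}$, where $k\ge1$. In time $n^{O(k\log n)}$ times a polynomial in the input length, one can compute a list of $s$–$t$ paths that contains a minimizer of every nondecreasing quasi-concave function of the total cost.*

*In particular, a contour instance can be solved within this time and $n^{O(k\log n)}$ comparisons of energies.*

*Proof.* For $\lambda\in\mathbb R_{>0}^{k+1}$, let the length of an edge be the inner product of its cost with $\lambda$. Compute shortest walks between all pairs by repeated squaring. There are $\lceil\log n\rceil$ rounds. Each round tests the signs of at most $n^4$ linear forms in $\lambda$, and these forms depend only on the outcomes of earlier rounds.

A set of $R$ linear forms has at most $(2R+1)^{k+1}$ sign patterns on $\mathbb R^{k+1}$. So there are $n^{O(k\log n)}$ possible executions. Enumerate them by branching on each sign and discarding infeasible branches by linear programming. Remove cycles from the resulting $s$–$t$ walks.

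Let $Q$ be the convex hull of the path costs, plus the nonnegative orthant. Each vertex of $Q$ is the unique minimizer for some positive $\lambda$, so it is the cost of a listed path. Every point of $Q$ dominates a convex combination of vertices. A nondecreasing quasi-concave function is therefore minimized at a vertex.

In a contour instance, replacing a boundary by a corner-to-corner path inside it cannot increase the energy. The energy of a path is a nondecreasing concave function of its $\eta$-weight and its $k$ type weights. ∎

### 4.1. Eight Neighbours

Diagonal edges allow two connected sets of pixels to cross. This makes room for exponentially many labelings on the parabola, as in Carstensen's exponential example for cuts [4].

**Theorem 5.** *For every curved $F$, exact inference on the 8-neighbour grid is NP-hard, with one type and $\eta=0$.*

*Proof.* We reduce from maximum cut in a graph $G$ on $\{1,\dots,\nu\}$. Put $\rho_i=4^i\nu$. For $\xi,\zeta\in\{\pm1\}^\nu$, let $U$ count the edges $ij$ of $G$ with $i<j$ and $\xi_i\ne\zeta_j$. Define

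$$A=\tfrac12\sum_i\rho_i(\xi_i-\zeta_i),\qquad B=\sum_i\rho_i^2-\sum_{i\ne j}\rho_i\rho_j\xi_i\zeta_j+U .$$

With $d_i=(\xi_i+\zeta_i)/2$, expansion gives

$$B-A^2=2\sum_i\rho_i^2d_i^2-\Big(\sum_i\rho_id_i\Big)^2+U .$$

If $d\neq0$ and $j$ is the largest index with $d_j\ne0$, this is at least $2\rho_j^2-(4\rho_j/3)^2>\nu^2$. If $d=0$, then $\zeta=-\xi$, and it equals the number of edges that $\xi$ leaves uncut. So $B-A^2$ is an integer, and its minimizers give maximum cuts.

Represent $\xi_i$ by the diagonal path of pixels $(t+i,\,t-i)$, and $\zeta_j$ by the path $(j+t+1,\,j-t)$, for $0\le t\le\nu$. These paths are pairwise disjoint; the two families have coordinate sums of different parity. Pixel $t=j$ of the path for $\xi_i$ is adjacent to pixel $t=i$ of the path for $\zeta_j$. Label 1 stands for $+1$.

Pixel $t=0$ of each path is a seed, with label 0 on the $\xi$-paths and label 1 on the $\zeta$-paths. Add one separate pair of adjacent seeds with different labels. The nonzero weights $\theta$ are:

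- $\delta\rho_i$ on the first edge of each of the two paths with index $i$;
- $1$ on all other path edges;
- $\delta^2\tilde\kappa\,(2\rho_i\rho_j+[\,i<j,\ ij\in G\,])$ on the contact between $\xi_i$ and $\zeta_j$ described above, for $i\ne j$;
- $z_0-\delta\sum_i\rho_i+\delta^2\tilde\kappa\big(\sum_i\rho_i^2-\sum_{i\ne j}\rho_i\rho_j\big)$ on the separate pair.

The unary terms are $-\tilde\alpha\delta A$, with $\xi$ and $\zeta$ read at the pixels $t=1$. Take $M=2(\sum_i\rho_i)^2$ and $\delta=c_2/M^3$, for a small rational constant $c_2>0$. All numbers have $O(\nu)$ bits.

If no edge of the second kind is cut, the total cut weight is $z_0+\delta A+\delta^2\tilde\kappa B$. By Lemma 2, the energy is then within $\beta\delta^2/4$ of $F(z_0)+\beta\delta^2(B-A^2)$. Cutting an edge of the second kind gives energy at least $F(z_0)+\Omega(1)$, which is larger. Hence every MAP labeling gives a maximum cut. ∎

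## 5. Applications to Path Problems

Let the edges of a network have independent Gaussian travel times with positive rational means and variances. Write $\mu(P)$ and $\sigma^2(P)$ for their sums along an $s$–$t$ path $P$. We consider three problems.

**Mean-risk path:** minimize $\mu(P)+\sigma(P)$.

**On-time arrival:** given a deadline $D$ above the smallest mean, maximize the probability of arriving by time $D$. Equivalently, maximize $(D-\mu(P))/\sigma(P)$.

**Minimum-product path:** given two positive edge costs, minimize the product of their sums along $P$.

Quasi-polynomial exact algorithms [19] and approximation schemes [14, 18] are known for objectives of this kind.

**Theorem 6.** *Each of the three problems can be solved on $n$-node graphs in time $n^{O(\log n)}$ times a polynomial in the input length. Even on directed grids, none has a polynomial-time algorithm unless FPT = W[1]. Under ETH there is $c>0$ such that none can be solved on directed grids with $O(\log^2n)$-bit numbers in time $O(n^{c\log n})$.*

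*Proof.* The upper bound is Theorem 4 with $k=1$. For on-time arrival, we minimize $-\max\{0,(D-\mu)/\sigma\}$. Its nonempty superlevel sets have the form $\{\mu+r\sigma\ge D\}$ with $r\ge0$, and these sets are convex and upward closed in $(\mu,\sigma^2)$. In all three problems, two objective values can be compared in polynomial time.

For the lower bounds, use the directed lattice and the contour weights from Theorem 2, with $k=1$, $F(z)=\sqrt z$ and $z_0=1$. Its corner-to-corner paths are the staircases. It suffices to show that an optimal path yields a clique whenever one exists. The proof of Theorem 3 then applies unchanged.

For mean-risk paths, take means $\eta_e$ and variances $\theta_e$. The objective is the energy.

For on-time arrival, use the same data and the rational deadline $D=E_0+\tau/2$. This exceeds the mean of every path. If a clique exists, then some path has $\mu+\sigma\le D$, that is, $(D-\mu)/\sigma\ge1$. An optimal path has the same property, so by (6) it yields a clique.

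For minimum-product paths, use the costs $1/\Lambda-\delta a_e$ and $1/\Lambda+\delta a_e+\delta^2b_e$. The objective is

$$(1-\delta A)(1+\delta A+\delta^2B)=1+\delta^2\Delta(P)-\delta^3AB .$$

The last term has absolute value at most $\delta^2\gamma/4$. So if a clique exists, an optimal path has $\Delta(P)\le\gamma/2$, and Lemma 1 applies. ∎

## 6. Conclusions and Discussion

**Implications for cooperative cuts.** Suppose that $F$ is computable in polynomial time and is three times continuously differentiable outside a finite set. There are two cases.

- If $F''$ vanishes outside that set, then $F$ has finitely many linear pieces, and the algorithm of [15] applies.
- Otherwise $F''<0$ at some rational point of smoothness. Finite differences compute the derivatives there, so $F$ is curved and Theorem 3 applies.

Within this class, and assuming FPT ≠ W[1], the lower envelope method therefore already covers every tractable coupling. In particular, the fixed-parameter tractability shown in [15] needs the restriction to piecewise linear functions. The lower bounds also hold for asymmetric potentials, which include the symmetric ones.

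**Graph structure.** Take one type and $F(z)=\sqrt z$, and assume FPT ≠ W[1]. Then exact inference on a minor-closed class of neighbourhood graphs is polynomial exactly when the class has bounded treewidth.

If the treewidth is unbounded, the class contains all grids [21], and Theorem 3 applies. For treewidth $b$ we use the standard parametric argument (cf. [7]). Take a binary tree decomposition of width $O(b)$ and depth $O(\log n)$ [2]. Run dynamic programming with $F(w_1)$ replaced by $\lambda w_1$. Each table entry is a concave piecewise linear function of $\lambda$, and the number of pieces grows by a factor $2^{O(b)}$ per level. This leaves $n^{O(b)}$ candidate labelings. By concavity, one of them is optimal.

**Scope.** Our lower bounds concern exact and high-accuracy inference in the worst case. They are consistent with the approximation scheme of [15] and with the success of its heuristics on natural images. We have matched the exponent $k\log n$ for contour instances and for the three path problems. We have not proved a matching upper bound for grids with arbitrary unary terms.

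## References

[1] F. Barth, S. Funke, and C. Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In *ESA*, 2022.

[2] H. L. Bodlaender. NC-algorithms for graphs with small treewidth. In *WG*, 1988.

[3] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

[4] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26, 1983.

[5] S. Chillara, K. Gajjar, and N. Raja. Shortest paths with linear edge weights. Preprint (cited from memory).

[6] R. G. Downey and M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

[7] D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *J. Algorithms*, 16, 1994.

[8] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019. arXiv:1811.05115.

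[9] D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, UC Berkeley, 1980.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.

[11] L. Jaffke, P. T. de Lima, T. Masařík, M. Pilipczuk, and U. S. Souza. A tight quasi-polynomial bound for global label min-cut. In *SODA*, 2023.

[12] S. Jegelka and J. Bilmes. Submodularity beyond submodular energies: Coupling edges in graph cuts. In *CVPR*, 2011.

[13] S. Jegelka and J. Bilmes. Graph cuts with interacting edge costs: Examples, approximations, and algorithms. arXiv:1402.0240.

[14] W. Kern and G. J. Woeginger. Quadratic programming and combinatorial minimum weight product problems. *Mathematical Programming*, 110, 2007.

[15] P. Kohli, A. Osokin, and S. Jegelka. A principled deep random field model for image segmentation. In *CVPR*, 2013.

[16] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optimization*, 9, 1996.

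[17] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *JCSS*, 63, 2001.

[18] E. Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. In *APPROX*, 2010.

[19] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *ESA*, 2006.

[20] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optimization*, 1, 1991.

[21] N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combinatorial Theory B*, 41, 1986.

[22] P. Zhang, J.-Y. Cai, L.-Q. Tang, and W.-B. Zhao. Approximation and hardness results for label cut and related problems. *J. Combinatorial Optimization*, 21, 2011.
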